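# EXACT DEEP GATING FOR OVERLAPPING CELLS: THE DEPTH DICHOTOMY REVERSED

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep gating writes each channel or head (a *cell*) as a product of $D$ factors, so that weight decay on the factors charges exactly $\sum_g\|w_g\|_2^{2/D}$. A trained network can then be re-lifted from one depth to another, and recent work uses this to decide removals at depth two and compress at depth three. All of this assumes disjoint cells. We ask at which depths there is anything to re-lift to when cells overlap, and find that depth two is the only one that fails. For arbitrary matrices $A_g$ and every $D\ge3$, weight decay on a single $D$-linear map induces exactly the non-convex penalty $\sum_g\|A_gw\|_2^{2/D}$. At $D=2$, one pair of overlapping cells makes this impossible. We prove a lower bound on the number of parameters, which deep gating attains for disjoint cells and which is exponential for all-pairs fusion. The positive result depends on removal being a linear condition. When it is a curved one, $2/q$ factors no longer produce exponent $q<1$. The Schatten-$q$ quasi-norm of Hankel matrices comes from no multilinear map of any depth, and with tied factors the least depth that realizes every semialgebraic $q$-norm is exactly $2\lceil2/q\rceil-1$.

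## 1 Introduction

The structures one wants to remove from a network seldom form a partition. A weight belongs to both an input and an output channel, a neuron sits inside a block, and merging units penalizes differences of weights. The generalized group lasso describes all of these *attachments* by a sum of Euclidean norms of linear images of the weights (Fei et al., 2023). Deep gating (Kolb et al., 2025) handles the partition case: it multiplies each cell by $D-1$ scalar gates and lets weight decay produce the exponent $2/D$.

The paper that introduced Certified Progressive Gating (Anonymous, 2027; below, *the CPG paper*) finds a dichotomy in this family. At $D=2$ the Hessian at a removed cell tests the group-lasso optimality condition, and at $D\ge3$ it ignores the data. The method passes from the first regime to the second by an exact *re-lift*, which keeps the weights and replaces the penalty $\sum_g\|w_g\|_2$ by $\sum_g\|w_g\|_2^{2/D}$. That paper closes by proposing attachments beyond disjoint partitions.

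A re-lift needs an exact parametrization at each end. So we ask: **for a given attachment, at which depths does one exist?** The obvious candidates fail. Multiplying a shared weight by the gates of all its cells raises its degree above $D$. Giving each cell a copy of the weight and adding the copies produces an infimal convolution, which is a different penalty. One might expect the convex case $D=2$ to be the easiest to repair. In fact it cannot be repaired, and every deeper case can.

**Our contributions.** *First*, an exact depth-$D$ gating for every generalized group penalty and every $D\ge3$ (Theorem 1). *Second*, a lower bound on the size of any exact gating, which proves that deep gating uses the fewest possible parameters (Theorem 2). *Third*, the sharp depth for general non-convex penalties. It is almost twice the depth needed for groups, and it requires tied factors (Theorem 3).

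## 2 Related Work

**Product parametrizations** induce $\ell_{2/D}$ penalties and their versions for disjoint groups (Hoff, 2017; Tibshirani, 2021; Kolb et al., 2025; 2026). Products of $D$ matrices induce the Schatten-$2/D$ penalty (see Ongie & Parhi, 2026). Closest to our question, Dai et al. (2021) ask which regularizers a linear network can induce, and treat $\ell_p$ and group quasi-norms, the $k$-support norm and the elastic net. **Overlapping groups** have been handled by changing the penalty to the latent group lasso (Obozinski et al., 2011), or by combining a product parametrization with a constrained inner solve (Poon & Peyré, 2023). **Polynomial images of a ball** are studied by Fernando & Ueno (2024), who construct large families and ask for the least degree at a fixed source dimension. Carbone & Fernando (2023) characterize the Nash images.

**Our tools** have several precedents. Encoding polynomial constraints in the maximizers of a tensor form is standard in hardness proofs (Hillar & Lim, 2013; Majumdar, 2026). Lemma 4 uses the swap test, as in Harrow & Montanaro (2013). Cancelling errors with multipliers that depend on the point is the idea of Fletcher's (1970) exact penalty. The degree count in Proposition 2 is an elementary relative of results on powers of the Veronese ideal (Wahl, 1997). The failure at depth two applies the familiar determinantal obstruction to linear matrix inequalities (Helton & Vinnikov, 2007).

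*Our position.* To our knowledge, no earlier work induces the overlapping non-convex penalty exactly by unconstrained weight decay, bounds the size of such a parametrization, or determines the depth needed for $q$-norms with $q<1$.

## 3 Exact Gating Beyond Disjoint Cells

### 3.1 Setup: gatings and the penalties they induce

We write $|\cdot|$ for Euclidean and Frobenius norms. Given finitely many matrices $A_g$, $g\in\mathcal G$, with $p$ columns, the target penalty at depth $D\ge2$ is

$$\Omega_D(w)=\sum_{g\in\mathcal G}|A_gw|^{2/D}.\tag{1}$$

For a *coordinate cell* $g\subseteq[p]$, the matrix $A_g$ is a positive multiple of the projection onto those coordinates. We assume $\bigcap_g\ker A_g=\{0\}$. A common kernel would be unpenalized and could be kept as an ordinary parameter.

**Definition 1** (Gating). *A depth-$D$* gating *is a $D$-linear map $K:E_1\times\dots\times E_D\to\mathbb R^p$ on finite-dimensional Euclidean spaces. A depth-$D$* tied gating *is any homogeneous polynomial map of degree $D$ on such a space, so a factor may be used repeatedly. Either kind* induces *$\Omega$ if*

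$$\Omega(w)=\min\{\tfrac1D|\omega|^2:K(\omega)=w\}\qquad\text{for all }w\in\mathbb R^p.\tag{2}$$

*A minimizer in (2) is a* balanced factorization *of $w$.*

Every gating is a tied gating on $\bigoplus_iE_i$. The coefficients of $K$ are fixed, and only $\omega$ is trained. Deep gating is the example $w_g=c_{g,1}\cdots c_{g,D-1}v_g$.

For $0<q\le1$, a *$q$-norm* is an absolutely homogeneous function $\|\cdot\|$, positive away from zero, whose $q$-th power is subadditive. It is continuous and comparable to $|\cdot|$. It is *semialgebraic* if its unit ball is a finite Boolean combination of sets defined by polynomial inequalities. A depth-$D$ map *realizes* $\|\cdot\|$ if it induces $\|\cdot\|^{2/D}$, the only power that homogeneity allows.

### 3.2 The reversed dichotomy: when overlapping cells can be gated

**Theorem 1** (Exact gating of overlapping cells).

*(i) For every family $(A_g)$ and every $D\ge3$, some depth-$D$ gating induces $\Omega_D$.*

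*(ii) For a family of distinct coordinate cells, $\Omega_2$ is induced by a depth-two gating, tied or not, if and only if the cells are pairwise disjoint.*

The third factor matters in two ways. The form $\operatorname{tr}(X_1X_2)$ is maximized on unit symmetric matrices whenever $X_1=X_2$. With three or more factors, the trace of the product is maximized only at rank one. Weight decay can therefore force a factor to be the list of monomials of a hidden variable, and polynomials in that variable become linear in the factor. The third factor also holds the multiplier that cancels a first-order inconsistency between two others. The proof is in Appendices B.1 and B.2.

**Example 1** (One weight inside one channel). *Let $\Omega_D(w)=(w_1^2+w_2^2)^{1/D}+|w_2|^{2/D}$. At $D=2$ the optimality condition at zero asks that the rescaled gradient lie in a stadium, the sum of the unit disc and the segment $[-e_2,e_2]$. No two-factor Hessian tests this condition. At $D=3$ the penalty is induced exactly, including its cusp along $w_2=0$.*

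**Corollary 1** (Minimizers and re-lifts). *Let $K$ induce $\Omega_D$, let $\mathcal L_0$ be continuous and let $\lambda>0$. Then $\hat w$ is a local (global) minimizer of $\mathcal L_0+\lambda\Omega_D$ if and only if every balanced factorization of $\hat w$ is a local (global) minimizer of $\mathcal L_0\circ K+\frac\lambda D|\cdot|^2$. Moreover, any weights can be re-lifted to any depth $D'\ge3$, with the network function unchanged and with weight decay equal to $\lambda\Omega_{D'}$.*

*Proof.* The gated objective is at least the target at $K(\omega)$, with equality at balanced points. This gives the global statement and, by continuity of $K$, the local "only if". Conversely, suppose $w_n\to\hat w$ with strictly smaller target values. Balanced factorizations of the $w_n$ are bounded. A subsequence converges to a balanced factorization of $\hat w$, which is therefore not a local minimizer. The re-lift is any balanced factorization for the depth-$D'$ gating of Theorem 1. ∎

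### 3.3 The size of an exact gating: what overlap costs

Our remaining lower bounds rest on one observation. Weight decay is smooth, so it can pay for leaving a removed state only at second order.

**Lemma 1** (Cusp lemma). *Let a tied gating $K$ induce $\Omega$. Suppose that, for some $\alpha>0$, we have $\Omega^\alpha=U+R$ near $w^0\ne0$, where $U$ is $C^2$, $R\ge0$ and $R(w^0)=0$. If $x$ is a balanced factorization of $w^0$, then $R(K(x+\varepsilon y))=O(\varepsilon^2)$ for every $y$.*

*Proof.* Near $x$ we have $0\le R(K(\omega))\le(|\omega|^2/D)^\alpha-U(K(\omega))$. The right side is $C^2$ and nonnegative, and it vanishes at $x$. ∎

Call an intersection of some of the kernels $\ker A_g$ a *flat*, counting $\mathbb R^p$ as the empty intersection. Let $\mathcal M$ be the set of minimal nonzero flats. These describe the most heavily pruned nonzero architectures.

**Theorem 2** (Parameter count). *For $D\ge2$, every depth-$D$ gating that induces $\Omega_D$ satisfies*

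$$\sum_{i=1}^D\dim E_i\ \ge\ \sum_{L\in\mathcal M}(\dim L+D-1).$$

Each such architecture thus needs its own carrier and its own $D-1$ gates. For a partition the bound is $p+(D-1)|\mathcal G|$, exactly the size of deep gating. For all-pairs fusion, $\sum_{i<j}|w_i-w_j|^{2/D}$ on $\{w\in\mathbb R^n:\sum_iw_i=0\}$, the minimal flats are the lines given by splitting $[n]$ into two blocks. The bound is then $D(2^{n-1}-1)$, so Theorem 1 has no polynomial-size version in general. The proof is in Appendix B.3.

### 3.4 Curved removal sets: when the depth must almost double

In (1), removing a cell places $w$ in a linear subspace. A spectral attachment, which Remark 4 of the CPG paper sets aside, places it in a curved set. For $p_1,p_2\ge2$ and $p=p_1+p_2-1$, let $\mathcal Hw=(w_{i+j})_{0\le i<p_1,\,0\le j<p_2}$ be the Hankel matrix of $w=(w_0,\dots,w_{p-1})$, and put

$$\|w\|_{\mathcal H,q}=\Big(\sum_i\sigma_i(\mathcal Hw)^q\Big)^{1/q}.$$

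This is a $q$-norm, because $\sum_i\sigma_i^q$ is subadditive (Rotfel'd, 1967). It is semialgebraic when $q$ is rational.

**Theorem 3** (The sharp depth for $q$-norms). *Let $0<q<1$ and $k=\lceil2/q\rceil$.*

*(i) Every semialgebraic $q$-norm is realized by a tied gating of every depth $D\ge2k-1$.*

*(ii) If $p\ge2k$, no tied gating of depth $D<2k-1$ realizes $\|\cdot\|_{\mathcal H,q}$.*

*(iii) For any $p_1,p_2\ge2$, no untied gating of any depth realizes $\|\cdot\|_{\mathcal H,q}$.*

*Hence $2\lceil2/q\rceil-1$ is the least depth at which tied gatings realize all semialgebraic $q$-norms.*

The number $2k-1$ comes from a majority argument. Fill each slot of the polarized map with the factorization of one of two different rank-one matrices. By Lemma 1, if fewer than $k$ slots disagree with one of the matrices, the output lies in an osculating space at that matrix. With at most $2k-2$ slots this can hold for both matrices at once, which leads to a contradiction. With $2k-1$ slots it cannot, and part (i) shows that no other obstruction remains. The proofs are in Appendices B.4 and B.5.

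## 4 Which Attachments Can Be Gated?

Table 1: **Least depth that realizes an attachment of exponent $q=2/k$, for an integer $k\ge3$.**

| Attachment | Untied factors | Tied factors |
|---|---|---|
| Two or more disjoint cells | $k$ | $k$ |
| Overlapping, nested or fused cells | $k$ | $k$ |
| Spectrum of an unconstrained matrix (known) | at most $k$ | at most $k$ |
| Spectrum of a Hankel matrix, $p\ge2k$ | none | $2k-1$ |
| Worst semialgebraic $q$-norm | none | $2k-1$ |

The first two rows assume that some nonzero $A_g$ has a nonzero kernel. Lemma 1, applied at a nonzero point of that kernel, gives $A_gK(x+\varepsilon y)=O(|\varepsilon|^k)$ for all $y$. At a depth below $k$ this forces $A_gK\equiv0$, although $K$ is onto. So Theorem 1 uses the smallest depth that the cusps permit.

**Scope.** These are results about exact representation. The gatings we construct are large, and we do not propose them as training methods. Unlike deep gating, they may have local minimizers that do not collapse to local minimizers of the target. We also make no claim that removals are absorbing under gradient descent.

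## 5 Conclusion

The two stages of Certified Progressive Gating extend very differently. The compression objective has an exact gating for every generalized group attachment. The deciding objective, which supplies the certificate, loses its gating as soon as two coordinate cells overlap. The rule that $D$ factors give exponent $2/D$ holds for all the penalties (1), and for curved removal sets it can fail by almost a factor of two. We leave open whether overlapping coordinate cells, for which Theorem 2 gives only a linear bound, admit gatings of polynomial size.

## Appendix Roadmap

- **Appendix A** reduces exact gating to a local problem and shows how a map of fixed degree can imitate a polynomial of any degree.
- **Appendix B** proves Theorems 1–3. Only Theorem 3(i) uses resolution of singularities.

## A Deferred Statements for Section 3

### A.1 Gluing local gatings

Let $\Omega$ be subadditive, absolutely $2/D$-homogeneous and positive away from zero. Its unit sphere $\Sigma=\{\Omega=1\}$ is compact. Call $K$ *admissible* if $\Omega(K(\omega))\le\frac1D|\omega|^2$ for all $\omega$. Say that $K$ *reaches* $w\in\Sigma$ if $w=K(\omega)$ for some $\omega$ with $\frac1D|\omega|^2=1$.

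**Lemma 2** (Gluing). *If finitely many admissible depth-$D$ gatings together reach every point of $\Sigma$, then some depth-$D$ gating induces $\Omega$. The same holds for tied gatings.*

*Proof.* On the orthogonal direct sum of the parameter spaces put $K(\bigoplus_j\omega^j)=\sum_jK_j(\omega^j)$. This map is of the same kind as the $K_j$. It is admissible by subadditivity and reaches all of $\Sigma$. Homogeneity gives (2). ∎

By AM–GM, a gating is admissible as soon as $\Omega(K(X_1,\dots,X_D))\le1$ for all unit $X_i$. If a tied gating satisfies $\Omega(K(X))\le1$ for all unit $X$, then $D^{-D/2}K$ is admissible and reaches those values $K(X)$ that lie in $\Sigma$.

### A.2 Polynomial charts

**Lemma 3** (Newton chart). *Let $G(t,y)$ and $\pi(t,y)$ be polynomial maps, with $G(t^0,y^0)=0$ and $\partial_yG(t^0,y^0)$ invertible. Let $y(t)$ be the implicit function, put $\psi(t)=\pi(t,y(t))$, and fix $N\ge1$. There are a polynomial map $f(t,\zeta)$ with the same target as $\pi$, a polynomial $\kappa(t,\zeta)\ge0$ and a continuous map $\zeta^*(t)$ such that $\kappa(t,\zeta^*(t))=0$ and*

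$$f(t,\zeta)=(1-\kappa)\,\psi(t)+O(\kappa^N)\qquad\text{near }(t^0,\zeta^*(t^0)).$$

*Proof.* Put $A=\partial_yG(t,y(t))$. Let $\zeta=(y,B)$ with $B$ a square matrix, and let $\zeta^*(t)=(y(t),A^{-1})$. The Newton–Schulz step

$$\mathcal N_t(y,B)=\big(y',\ 2B-B\,\partial_yG(t,y')\,B\big),\qquad y'=y-B\,G(t,y),$$

is polynomial in $(t,\zeta)$. With $e=|\zeta-\zeta^*(t)|$, we have

$$y'-y(t)=(I-BA)(y-y(t))+O(e^2)=O(e^2).$$

Thus $\partial_yG(t,y')=A+O(e^2)$. Since $2B-BAB-A^{-1}=-(B-A^{-1})A(B-A^{-1})$, it follows that $\mathcal N_t(\zeta)-\zeta^*(t)=O(e^2)$, uniformly for $t$ near $t^0$.

Put $\kappa=|\mathcal N_t(\zeta)-\zeta|^2$. It vanishes at $\zeta^*(t)$ and is at least $e^2/4$ nearby. Choose $j$ with $2^j\ge2N$, and let $y^{(j)}$ be the first component of the $j$-th iterate of $\mathcal N_t$. Then $y^{(j)}-y(t)=O(\kappa^N)$. Take $f=(1-\kappa)\,\pi(t,y^{(j)})$. ∎

### A.3 Rigidity of the trace

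Fix $n,m\ge1$. Let $H_m$ be the space of symmetric tensors in $(\mathbb R^{n+1})^{\otimes2m}$, viewed also as symmetric operators on $(\mathbb R^{n+1})^{\otimes m}$. For a unit vector $u=(u_0,\dots,u_n)$ put $\phi(u)=u^{\otimes2m}$. As an operator, this is the orthogonal projector onto $u^{\otimes m}$.

Let $\mathcal A$ be the algebra of even polynomial functions on the unit sphere of $\mathbb R^{n+1}$. Each $h\in\mathcal A$ of degree at most $2m$ agrees on the sphere with a unique form of degree $2m$. So there is a unique linear functional $X\mapsto X[h]$ on $H_m$ with $\phi(u)[h]=h(u)$, and it depends linearly on $h$. Put

$$\Lambda X=(X[2u_0u_1],\dots,X[2u_0u_n])\in\mathbb R^n.$$

As $u$ varies, $\Lambda\phi(u)$ covers the closed unit ball of $\mathbb R^n$. In the rest of this appendix, constants never depend on $X$, $u$ or $\varepsilon$.

**Lemma 4** (Rigidity). *Let $D\ge3$, let $X_1,\dots,X_D\in H_m$ be unit vectors, and put $\tau=\operatorname{tr}(X_1\cdots X_D)$ and $\Delta=1-|\tau|$. Then $\Delta\ge0$, and there are signs $s_i$ and a unit vector $u$ with $|s_iX_i-\phi(u)|^2=O(\Delta)$ for all $i$.*

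*Proof.* Read indices cyclically. After removing $X_i$ and $X_{i+1}$ at least one factor remains, and the remaining product has Frobenius norm at most one. Hence

$$|\tau|\le|X_iX_{i+1}|\le\|X_i\|_{\rm op}\le1.\tag{3}$$

Fix $i$, and let $v$ be a unit eigenvector of $X_i$ with eigenvalue $s_i\|X_i\|_{\rm op}$. It lies in the range of $X_i$, so it is a symmetric tensor. By (3), $|s_iX_i-v\otimes v|^2\le2\Delta$.

Let $S$ swap tensor positions $1$ and $m+1$. Let $V$ be the $(n+1)\times(n+1)^{m-1}$ flattening of $v$, and put $\rho=VV^\top$. Since $SX_i=X_i$,

$$2-2\operatorname{tr}\rho^2=|v\otimes v-S(v\otimes v)|^2\le8\Delta.$$

The matrix $\rho$ is positive semidefinite with trace one. It therefore has a unit eigenvector $u^i$ with eigenvalue at least $\operatorname{tr}\rho^2\ge1-4\Delta$.

Let $\Pi_l$ project position $l$ onto $u^i$. Symmetry of $v$ gives $\langle v,\Pi_lv\rangle\ge1-4\Delta$ for each $l\le m$. These projectors commute, so $I-\prod_l\Pi_l\preceq\sum_l(I-\Pi_l)$, and $\langle v,(u^i)^{\otimes m}\rangle^2\ge1-4m\Delta$. Thus $s_iX_i=\phi(u^i)+O(\sqrt\Delta)$. Squaring gives $X_i^2=\phi(u^i)+O(\sqrt\Delta)$.

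Finally, $\langle X_i^2,X_{i+1}^2\rangle=|X_iX_{i+1}|^2\ge\tau^2$, so $|X_i^2-X_{i+1}^2|^2\le2-2\tau^2\le4\Delta$. All the $\phi(u^i)$ are therefore within $O(\sqrt\Delta)$ of $\phi(u^1)$. ∎

### A.4 Imitating a polynomial with untied factors

**Proposition 1** (Untied imitation). *Let $D\ge3$, and let $f$ be a polynomial map from $(\mathbb R^n)^D$ to a Euclidean space $L$. There are $m$, $C$ and $D$-linear maps $K_\varepsilon:H_m^D\to L$, for $0<\varepsilon\le1$, with two properties.*

*(a) $K_\varepsilon(\phi(u),\dots,\phi(u))=f(\varepsilon\Lambda\phi(u),\dots,\varepsilon\Lambda\phi(u))$ for every unit $u$.*

*(b) Every tuple $X$ of unit vectors satisfies, after a change of signs of its entries,*

$$1-\tau\le C\Delta,\qquad\big|K_\varepsilon(X)-\tau\,f(\varepsilon\Lambda X_1,\dots,\varepsilon\Lambda X_D)\big|\le C\varepsilon\Delta,$$

*with $\tau$ and $\Delta$ as in Lemma 4.*

*Proof.* For unit $X_i$ and unit $u$, put $\delta=\max_i|X_i-\phi(u)|$. We first show that, for each monomial $r$ and all large $m$, some $D$-linear form $T_r$ satisfies

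$$T_r(X)=r(\Lambda X_1,\dots,\Lambda X_D)+O(\delta^2).\tag{4}$$

*An identity independent of $m$.* Consider the polynomial ring in symbols $[h]_i$, linear in $h\in\mathcal A$, for $1\le i\le D$. Let $\Theta\mapsto\bar\Theta\in\mathcal A$ be the homomorphism given by $[h]_i\mapsto h$. Take the ideal generated by

$$[1]_i-1\qquad\text{and}\qquad[hh']_i[1]_j-[h]_i[h']_j\quad(i\ne j).\tag{5}$$

Modulo this ideal, $[h]_i\equiv[h]_j$ and $[h]_i[h']_i\equiv[hh']_i$. Every $\Theta$ therefore has a finite expansion

$$\Theta=[\bar\Theta]_1[1]_2\cdots[1]_D+\sum_\beta\Theta_\beta\,\rho_\beta,\tag{6}$$

with each $\rho_\beta$ taken from (5). Apply this to the element $\Theta$ representing $r(\Lambda X_1,\dots,\Lambda X_D)$. Choose $m$ so that all functions occurring in (6), and all $\bar\Theta_\beta$, have degree at most $2m$. Then evaluate $[h]_i$ as $X_i[h]$. The first term of (6) is $D$-linear.

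*Making the other terms $D$-linear.* Call a bilinear form in two distinct slots *null* if it vanishes at every pair $(\phi(u),\phi(u))$. A null form is $O(\delta)$. Generators of the second type in (5) are null.

For the first type, put $e_i=X_i[1]-1=O(\delta)$ and use the null forms $B_{ij}=X_i[1]X_j[1]-\langle X_i,X_j\rangle$. Since $\langle X_i,X_j\rangle=1-\frac12|X_i-X_j|^2$, we have $B_{ij}=e_i+e_j+O(\delta^2)$. For three distinct slots $i,j,l$, this gives

$$e_i=\tfrac12(B_{ij}+B_{il}-B_{jl})+O(\delta^2).$$

Up to $O(\delta^2)$, the sum in (6) is now a linear combination of terms $\Theta_\beta(X)B(X_i,X_j)$ with $B$ null. In each term choose a third slot $l$ and replace $\Theta_\beta(X)$ by

$$X_l[\bar\Theta_\beta]\prod_{l'\notin\{i,j,l\}}X_{l'}[1].$$

Both expressions equal $\bar\Theta_\beta(u)+O(\delta)$. The term therefore changes by $O(\delta^2)$ and becomes $D$-linear. This proves (4).

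*Conclusion.* Fix one $m$ for all monomials of degree at most $\deg f$, and extend $T_r$ linearly in $r$. Now take $r=f(\varepsilon\,\cdot)-f(0)$, whose coefficients are $O(\varepsilon)$, and put

$$K_\varepsilon=\tau f(0)+T_r.$$

The case $\delta=0$ gives (a). For (b), choose the signs and $u$ by Lemma 4, so that $\delta^2=O(\Delta)$. We have

$$\tau=1+\sum_i\langle X_i-\phi(u),\phi(u)\rangle+O(\delta^2),$$

and each summand equals $-\frac12|X_i-\phi(u)|^2$. So $1-\tau=O(\Delta)$. The error in (b) is $(T_r-r)+(1-\tau)r$, which is $O(\varepsilon\Delta)$. ∎

### A.5 Imitating to higher order with tied factors

**Proposition 2** (Tied imitation). *Let $k\ge2$ and $D=2k-1$, and let $f:\mathbb R^n\to\mathbb R^p$ be polynomial. Put $\tau(X)=|X|^{D-3}\operatorname{tr}X^3$, a form of degree $D$. There are $m$, $C$ and depth-$D$ tied gatings $K_\varepsilon$ on $H_m$, for $0<\varepsilon\le1$, with two properties.*

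*(a) $K_\varepsilon(\phi(u))=f(\varepsilon\Lambda\phi(u))$ for every unit $u$.*

*(b) For every unit $X$, with $\Delta=1-|\tau(X)|$, there is $z$ with $|z|\le C\varepsilon$ and*

$$|K_\varepsilon(X)-\tau(X)f(z)|\le C\varepsilon\Delta^{k/2}.$$

*Proof.* Work first on the hyperplane $Y[1]=1$, with $\delta=|Y-\phi(u)|\le1$. Use one family of symbols $[h]$, with $[1]=1$. As in (6), every polynomial in these symbols has the form

$$\Theta=[\bar\Theta]+\sum_\beta\Theta_\beta\,\rho_\beta,$$

where each $\rho_\beta$ is a quadric $[hh']-[h][h']$. Expand the coefficients $\Theta_\beta$ in the same way, and continue for $j$ rounds in all. The result is a sum of terms $[h]\rho_1\cdots\rho_i$ with $i<j$, plus a sum of multiples of products of $j$ quadrics. Each quadric evaluates to $O(\delta)$.

Do this for all $j\le k$ and all monomials in $\Lambda Y$ of degree at most $\deg f$. Then fix $m$ large enough to evaluate every symbol that occurs. Extending linearly to $r=f(\varepsilon\,\cdot)-f(0)$, we obtain polynomial maps $r_j$ with

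$$\deg r_j\le2j-1,\qquad r_j(Y)=r(\Lambda Y)+O(\varepsilon\delta^j)\qquad(1\le j\le k).$$

Next put $Q=|Y|^2-1$ and $W=\operatorname{tr}Y^3-1-\frac32Q$. Expanding at the projector $\phi(u)$ gives $Q=O(\delta)$ and $W=O(\delta^2)$. We can write

$$\tau(Y)=(1+Q)^{k-2}\big(1+\tfrac32Q+W\big)=\sum_{j=0}^k\tau_j,$$

where $\tau_j$ is a linear combination of $Q^j$ and, for $j\ge2$, of $Q^{j-2}W$. Thus $\deg\tau_j\le2j$ and $\tau_j=O(\delta^j)$. Consequently

$$\tilde T=\sum_{j=0}^{k-1}\tau_j\,r_{k-j}$$

has degree at most $2k-1=D$ and equals $\tau(Y)\,r(\Lambda Y)+O(\varepsilon\delta^k)$.

Define the homogeneous polynomial map

$$K_\varepsilon(X)=\tau(X)f(0)+X[1]^D\,\tilde T(X/X[1]).$$

The case $\delta=0$ gives (a). For (b), both $K_\varepsilon$ and $\tau$ are odd. By Lemma 4 with three equal factors, we may therefore assume $|X-\phi(u)|=O(\sqrt\Delta)$. If $\Delta$ is below a small fixed constant, then $Y=X/X[1]$ is also within $O(\sqrt\Delta)$ of $\phi(u)$, and (b) holds with $z=\varepsilon\Lambda Y$. Otherwise it holds with $z=0$, because $K_\varepsilon-\tau f(0)$ has coefficients $O(\varepsilon)$. ∎

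## B Full Proofs

### B.1 Proof of Theorem 1(i)

Write $\Omega=\Omega_D$ and argue by induction on $p$, the case $p=0$ being trivial. By Lemma 2 and compactness, it suffices to fix $w^0\in\Sigma$ and find an admissible gating that reaches a neighborhood of $w^0$ in $\Sigma$.

*Splitting off the removed cells.* Let $I=\{g:A_gw^0=0\}$ and $L=\bigcap_{g\in I}\ker A_g$. Since $w^0\in L$, we have $\dim L^\perp<p$. By induction, some depth-$D$ gating $P(\xi)=P(\xi_1,\dots,\xi_D)$ with values in $L^\perp$ induces $\sum_{g\in I}|A_gb|^{2/D}$ on $L^\perp$. For $a\in L$ define

$$F(a,\xi)=\sum_{g\notin I}|A_g(a+P(\xi))|^{2/D}+\tfrac1D|\xi|^2.$$

Then

$$\Omega(a+P(\xi))\le F(a,\xi),\quad\text{with equality when }\xi\text{ is balanced for }P.\tag{7}$$

The function $F$ is smooth near $(w^0,0)$, and $F(\theta w^0,0)=\theta^{2/D}$ for $\theta>0$.

*A polynomial chart.* With parameter $t=(a,\xi)$ and unknowns $\theta$ and $(y_g)_{g\notin I}$, consider the system

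$$y_g^D=|A_g(\theta a+P(\xi))|^2\quad(g\notin I),\qquad\sum_{g\notin I}y_g+\tfrac1D|\xi|^2=1.$$

At $t^0=(w^0,0)$ it has the solution $\theta=1$, $y_g=|A_gw^0|^{2/D}>0$. A null vector of its Jacobian in the unknowns satisfies $dy_g=\frac2Dy_g\,d\theta$ and $\sum_gdy_g=0$, so it is zero. The implicit function thus gives a map $\psi(t)=\theta(t)a\in L$ with $F(\psi(t),\xi)=1$. By local uniqueness, $\psi(t)=a$ whenever $t$ is near $t^0$ and $F(a,\xi)=1$.

Apply Lemma 3 with $N=2$. Write $z=(a,\xi,\zeta)\in\mathbb R^n$ and $z^0=(w^0,0,\zeta^*(t^0))$. We obtain a polynomial map $f:\mathbb R^n\to L$ with $f(z^0)=w^0$. The radial derivative of $F$ in its first argument exceeds $1/D$ near $(w^0,0)$. Hence, for $z$ near $z^0$,

$$F(f(z),\xi)\le1-\kappa/D+O(\kappa^2)\le1.$$

The same derivative bound gives $\eta\in(0,1)$ and $C'$ such that

$$F(\tau f(z)+e,\xi)\le1-(1-\tau)/D+C'|e|\tag{8}$$

whenever $1-\eta\le\tau\le1$, $|z-z^0|\le\eta$, and $e\in L$ has $|e|\le\eta$.

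*The gating.* Let $J:(\mathbb R^n)^D\to\mathbb R^n$ be the linear map that copies the block $\xi_i$ from its $i$-th argument and the blocks $a,\zeta$ from its first. In particular $J(z,\dots,z)=z$. Apply Proposition 1 to $f(z^0+J\,\cdot)$, obtaining $m$, $C$ and $K_\varepsilon$. Shrink $\eta$ so that $C\eta<1$. Put

$$z(X)=z^0+\varepsilon J(\Lambda X_1,\dots,\Lambda X_D).$$

The $\xi$-block of $z^0$ is zero, so the block $\xi_i(X)$ of $z(X)$ is a linear function of $X_i$ alone. Therefore

$$K(X)=K_\varepsilon(X)+P(\xi(X))$$

is $D$-linear.

*Admissibility.* Let the $X_i$ be unit vectors. Changing their signs does not change $\Omega(K(X))$, so we may assume Proposition 1(b). Then $K_\varepsilon(X)=\tau f(z(X))+e$, where $e\in L$, $|e|\le C\varepsilon\Delta$ and $z(X)=z^0+O(\varepsilon)$.

If $\Delta\le\eta$, then $1-\tau\le C\eta<1$, so $\tau=1-\Delta$. For small $\varepsilon$, (7) and (8) give

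$$\Omega(K(X))\le1-\Delta/D+CC'\varepsilon\Delta\le1.$$

If $\Delta>\eta$, we use $K(X)=\tau w^0+O(\varepsilon)$. For small $\varepsilon$, subadditivity gives

$$\Omega(K(X))\le(1-\eta)^{2/D}+O(\varepsilon^{2/D})\le1.$$

Both conditions on $\varepsilon$ are independent of $X$. Fix one $\varepsilon$ that meets them.

*Reaching a neighborhood.* Let $w\in\Sigma$ be close to $w^0$, and write $w=a+b$ with $a\in L$ and $b\in L^\perp$. Let $\xi$ be a balanced factorization of $b$ for $P$. As $w\to w^0$, we have $(a,\xi)\to(w^0,0)$. By (7), $F(a,\xi)=1$. So, for $w$ close enough, the point $z=(a,\xi,\zeta^*(a,\xi))$ satisfies $f(z)=a$ and $|z-z^0|\le\varepsilon$. Choose $u$ with $\varepsilon\Lambda\phi(u)=z-z^0$. Proposition 1(a) gives

$$K(\phi(u),\dots,\phi(u))=a+P(\xi)=w.\qquad∎$$

### B.2 Proof of Theorem 1(ii)

For disjoint cells, deep gating induces $\Omega_2$ by AM–GM, after rescaling each cell.

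Suppose two distinct cells meet and a tied gating $K$ induces $\Omega_2$. Choose a coordinate in exactly one of the two cells and a coordinate in both, and number them $1$ and $2$. Zeroing the other coordinates never increases $\Omega_2$. Hence the first two components $K'$ of $K$ induce the restriction of $\Omega_2$ to this plane, which is

$$\alpha\,(w_1^2+w_2^2)^{1/2}+\gamma|w_1|+\beta|w_2|,\qquad\alpha,\beta>0,\quad\gamma\ge0.$$

The dual ball $\mathcal B$ of this norm consists of the points within distance $\alpha$ of the rectangle $[-\gamma,\gamma]\times[-\beta,\beta]$.

Write $\langle v,K'(\omega)\rangle=\frac12\omega^\top M(v)\omega$, with $M(v)$ symmetric and linear in $v$. By (2), the dual norm of $v$ is $\|M(v)\|_{\rm op}$. The polynomial $\det(I-M(v)^2)$ is therefore positive in the interior of $\mathcal B$ and zero on its boundary. That boundary contains an arc of the circle of radius $\alpha$ about $(\gamma,\beta)$, so the polynomial vanishes on the whole circle.

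But the circle contains $(\gamma,\beta-\alpha)$, whose distance from the rectangle is $\max(0,\alpha-2\beta)<\alpha$. This point is interior to $\mathcal B$, a contradiction. ∎

### B.3 Proof of Theorem 2

For $L\in\mathcal M$, let $E_{i,L}$ be the subspace of those $x\in E_i$ for which $K(y_1,\dots,y_{i-1},x,y_{i+1},\dots,y_D)\in L$ for all $y_j$.

*Balanced factors lie in these subspaces.* Let $x$ be a balanced factorization of a nonzero $w^0\in L$, and let $A_g$ vanish on $L$. Apply Lemma 1, with $R$ the sum of the terms of (1) that vanish at $w^0$. It gives $A_gK(x+\varepsilon y)=O(|\varepsilon|^D)$. If $y_i=0$, the left side is a polynomial in $\varepsilon$ of degree at most $D-1$, so it is zero. Its coefficient of $\varepsilon^{D-1}$ is $A_gK(y_1,\dots,x_i,\dots,y_D)$. Since $L$ is the intersection of the kernels of these $A_g$, we get $x_i\in E_{i,L}$.

*Counting for one flat.* The restriction of $K$ to $\prod_iE_{i,L}$ is therefore onto $L$. Let $N_{i,L}\subseteq E_{i,L}$ consist of the vectors that annihilate this restriction when placed in slot $i$. Let $V_{i,L}$ be a complement of $N_{i,L}$ in $E_{i,L}$. Then $K$ still maps $\prod_iV_{i,L}$ onto $L$. So $L$ is a smooth image of the product of a line and the unit spheres of the $V_{i,L}$, which gives

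$$\dim L\le1+\sum_i(\dim V_{i,L}-1).\tag{9}$$

*Independence.* Fix $i$, and suppose $\sum_Lx_L=0$ with $x_L\in V_{i,L}$. Fix $L'\in\mathcal M$ and fill every other slot $j$ with a vector from $E_{j,L'}$. For $L\ne L'$, the contribution of $x_L$ lies in $L\cap L'$, which is zero by minimality. Hence $x_{L'}\in N_{i,L'}$, and so $x_{L'}=0$. Thus $\sum_L\dim V_{i,L}\le\dim E_i$. Summing (9) over $L$ finishes the proof. ∎

### B.4 Proof of Theorem 3(i)

We use three published facts.

1. A closed semialgebraic set is a finite union of sets $\{h_1\ge0,\dots,h_l\ge0\}$ with polynomial $h_i$ (Bochnak et al., 1998, Theorem 2.7.2).
2. For an irreducible real algebraic set $Z$, there is a proper regular map from a nonsingular real algebraic set to $Z$ whose image contains all nonsingular points of $Z$ (Hironaka, 1964).
3. The singular points of $Z$ form an algebraic set of smaller dimension. Near a nonsingular point, $Z$ is the zero set of polynomials with linearly independent gradients (Bochnak et al., 1998, Section 3.3).

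*Covering the sphere.* Let $\Sigma=\{\|w\|=1\}$. Replacing each inequality in Fact 1 by $h_i(w)=y_i^2$ writes $\Sigma$ as a finite union of projections of compact algebraic sets. Apply Fact 2 to their irreducible components, and repeat on the singular sets. Then replace each resolution by the graph of its map. This writes $\Sigma$ as a finite union of linear images $\pi(Z)$ of compact nonsingular algebraic sets. By Fact 3, each point of each $Z$ has a neighborhood of the form $\{(t,y(t))\}$ required by Lemma 3, with $\psi(t)=\pi(t,y(t))\in\Sigma$.

*A local gating.* Apply Lemma 3 at such a point, with $N>1/q$. Near the base point,

$$\|f\|^q\le(1-\kappa)^q+O(\kappa^{Nq})\le1-q\kappa+O(\kappa^{Nq})\le1.$$

Translate the base point to the origin and apply Proposition 2 with $D=2k-1$. Since $kq/2\ge1$ and $0\le\Delta\le1$, every unit $X$ satisfies

$$\|K_\varepsilon(X)\|^q\le(1-\Delta)^q+O(\varepsilon^q\Delta^{kq/2})\le1-q\Delta+O(\varepsilon^q\Delta)\le1$$

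once $\varepsilon$ is small. So $D^{-D/2}K_\varepsilon$ is admissible for $\Omega=\|\cdot\|^{2/D}$. By Proposition 2(a), it reaches $\psi(t)$ for all $t$ near the base parameter.

*Gluing.* Finitely many of these neighborhoods cover each $Z$. The penalty $\Omega$ is subadditive because $2/D\le q$. Lemma 2 now proves the claim at depth $2k-1$.

To go from depth $D$ to $D+1$, use $(c,\omega)\mapsto cK(\omega)$. It maps each centered Euclidean ball onto a multiple of the unit ball of $\|\cdot\|$, so a rescaling of it realizes $\|\cdot\|$. ∎

### B.5 Proof of Theorem 3(ii), (iii) and sharpness

Let a tied gating $K$ realize $\|\cdot\|_{\mathcal H,q}$. Put $c(t)=(1,t,\dots,t^{p-1})$, and let $x_t$ be a balanced factorization of $c(t)$. The matrix $\mathcal Hc(t)$ has rank one, so $\sigma_1$ is smooth near it.

Fix $y$ and write $w=K(x_t+\varepsilon y)$. Lemma 1, with $U=\sigma_1^q$, gives $\sigma_2(\mathcal Hw)=O(|\varepsilon|^{2/q})$. All $2\times2$ minors obey the same bound, and in particular

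$$w_0w_{i+j}-w_iw_j=O(|\varepsilon|^{2/q})\qquad(1\le i<p_1,\ 1\le j<p_2).\tag{10}$$

*(ii)* Every index from $2$ to $p-1$ is such a sum $i+j$, and $w_0\to1$ as $\varepsilon\to0$. Induction on the index gives

$$w=w_0\,c(w_1/w_0)+O(|\varepsilon|^{2/q}).$$

Since $k-1<2/q$, the Taylor coefficients of $w$ of order at most $k-1$ lie in

$$\mathcal O_t=\operatorname{span}\{c(t),c'(t),\dots,c^{(k-1)}(t)\}.$$

Let $T$ be the symmetric $D$-linear map with $T(x,\dots,x)=K(x)$, and let exponents denote repeated arguments. We have shown that $T(x_t^{D-j},y^j)\in\mathcal O_t$ for all $y$ and all $j\le\min(D,k-1)$.

Suppose $D\le2k-2$ and take $j=\lfloor D/2\rfloor$. Both $j$ and $D-j$ are at most $k-1$, so

$$T(x_t^{D-j},x_s^j)\in\mathcal O_t\cap\mathcal O_s.$$

For $s\ne t$ and $p\ge2k$, Hermite interpolation shows that the $2k$ vectors spanning these two spaces are linearly independent. Hence $T(x_t^{D-j},x_s^j)=0$.

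The $x_t$ with $t\in[0,1]$ are bounded, so there are distinct $t_n\in[0,1]$ with $x_{t_n}\to x$. Taking $(t,s)=(t_n,t_{n+1})$ and passing to the limit gives $K(x)=0$. But the leading coordinate of every $K(x_{t_n})$ equals $1$, a contradiction.

*(iii)* Now let $K$ be untied, and let $y$ be supported in one slot. Then $w=c(t)+\varepsilon v$, where $v$ is the derivative of $K$ at $x_t$ along $y$. The minor $w_0w_2-w_1^2$ is a polynomial of degree at most two in $\varepsilon$. Since $2/q>2$, (10) forces it to vanish, so

$$v_2=2tv_1-t^2v_0,\qquad v_0v_2=v_1^2.$$

Eliminating $v_2$ gives $(v_1-tv_0)^2=0$. Thus the ratio $K_1/K_0$ of the two leading coordinates of $K$ has zero derivative at $x_t$ along $y$. Directions supported in one slot span the parameter space, so $x_t$ is a critical point of this ratio, with value $t$. Every real number is then a critical value of a smooth function on $\{K_0\ne0\}$, contradicting Sard's theorem.

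*Sharpness.* Choose a rational $q'\ge q$ with $2/q'>k-1$. Then $\lceil2/q'\rceil=k$, and $q'<1$ because $k\ge3$. For $p\ge2k$, the function $\|\cdot\|_{\mathcal H,q'}$ is a semialgebraic $q'$-norm, hence also a $q$-norm. By (ii), it is realized at no depth below $2k-1$. ∎
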